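# Steady-State Oscillations without Noise: How Many Consensus Rounds Does an Adaptive Stepsize Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient tracking lets each agent estimate the curvature of the global objective and choose a stepsize without communicating it. Such schemes run $M$ consensus rounds per iteration. We ask whether $M$ can be chosen without knowing the objective, and show that it cannot. On a star network, for every $M$, there is a smooth, strongly convex problem on which the agents circle the optimum forever, although gradients are exact and all stepsizes stay constant. For large $M$ the same happens on every imperfectly mixing network with an odd number of agents, and for Malitsky–Mishchenko-type rules the cycle attracts an open set of initializations. We also prove a matching convergence theorem. For a class of clipped rules, the number of rounds that is necessary and sufficient is $\log\kappa/(2\log(1/\rho))+\mathcal O(1)$, where $\kappa$ is the condition number and $\rho$ is the mixing rate.

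## 1 Introduction

An adaptive stepsize is meant to spare the user from knowing the smoothness constant. The paper *Eliminating Steady-State Oscillations in Distributed Optimization and Learning via Adaptive Stepsize* (Anonymous), called the source paper below, pursues this goal over a network. Each agent compares the change in its gradient tracker with the change in its iterate, and adjusts its stepsize accordingly. No stepsizes are exchanged.

One parameter remains: the number $M$ of inner consensus rounds. The source paper's analysis requires $M$ to exceed a threshold that depends on the objective. Its experiments find little dependence on $M$, and it recommends $M=1$. Is the threshold an artifact of the proof, or has the need to know the objective moved from the stepsize to $M$?

There is a good reason to expect an artifact. The curvature estimate is built from the trackers, so it also responds to disagreement among agents. An instability of the network should raise the estimate and lower the stepsizes. We show that this feedback can settle into a permanent oscillation.

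The contributions are the following.

1. **No fixed $M$ suffices.** On a star with at least three agents, we construct for every $M$ an explicit oscillation with $\kappa=\mathcal O(\rho^{-2M})$. Making the rule more conservative by a constant factor does not help (Theorem 1).
2. **The failure is general and can be stable.** For large $M$ it occurs on every network with $\rho>0$ and an odd number of agents, and on all the rings used in the source paper. For damped rules the oscillation is attracting (Theorem 2).
3. **The exponent is exact.** For a class of clipped rules, $\rho^M\le c\kappa^{-1/2}$ guarantees linear convergence (Theorem 3). This determines the required number of rounds up to an additive constant (Corollary 1).

## 2 Related work

**Individual stepsizes with inner loops.** Gradient tracking with uncoordinated constant stepsizes was analyzed by Xu et al. (2015) and Nedić et al. (2017). Gao et al. (2019) combined it with inner consensus loops and local Barzilai–Borwein stepsizes, and Hu et al. (2021) treated directed networks. The condition of Gao et al. requires $\rho^M<\kappa^{-3}$ and an average stepsize below $2/L$. Formula (79) of the source paper also requires $\rho^M=\mathcal O(\kappa^{-3})$ when $\mu=1$ and the stepsizes range from order $1/L$ to order $1$. These conditions are only sufficient. We know of no earlier lower bound on $M$ for curvature-adaptive rules.

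**Other adaptive approaches.** Ghaderyan & Werner (2025) adapt the rule of Malitsky & Mishchenko (2020) to a slightly different tracking recursion. Their main theorem uses a safety factor that depends on $\kappa$, and their tracker-based variants are analyzed under an extra condition on the trajectory. Kuruzov et al. (2024), Rikos et al. (2025) and Chen et al. (2026) coordinate stepsizes by exchanging scalars. Wang et al. (2026) estimate curvature and network parameters for quadratic costs. Our results quantify the cost of replacing such exchanges by additional mixing.

**Borrowed techniques.** Lemma 1 adapts the rotating counterexamples that Goujaud et al. (2023) built for the heavy-ball method, which rest on the interpolation theory of Taylor et al. (2017). The new ingredient is a resonance between a disagreement mode and the network average. The proof of Theorem 3 combines a Lyapunov function in the style of Malitsky & Mishchenko (2020) with the inexact-oracle inequality of Devolder et al. (2014).

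**Notations.** A bar denotes an average over the $m$ agents, and $\hat x_i=x_i-\bar x$. Stacked variables carry the Frobenius norm. We write $J=\mathbf 1\mathbf 1^\top/m$.

## 3 Problem formulation

The agents seek the minimizer $x^*$ of $f=\frac1m\sum_{i=1}^m f_i$ on $\mathbb R^n$, using exact gradients.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth. We set $\kappa=L/\mu$.

**Assumption 2.** The weight matrix $W$ is symmetric, $W\mathbf 1=\mathbf 1$, and $\rho=\|W-J\|\in(0,1)$.

Let $\mathcal E=\ker(W^2-\rho^2I)$ be the space of slowest disagreement modes. The general lower bound uses one more condition.

**Assumption 3.** Either $m$ is odd, or there is a permutation matrix $T$ that fixes an agent and satisfies $T^2=I$, $TW=WT$, and $T\phi=-\phi$ for some nonzero $\phi\in\mathcal E$.

The rings of the source paper satisfy Assumption 3 for every $m\ge3$. Take the reflection $j\mapsto-j$ and $\phi_j=\sin(2\pi j/m)$.

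## 4 Algorithm and stepsize rules

Put $A=W^M$. From arbitrary $x_i^0$ and $\eta_i^0>0$, with $y_i^0=\nabla f_i(x_i^0)$, the exact-gradient method of the source paper (its Algorithm 2) runs

$$
x_i^{t+1}=\sum_jA_{ij}(x_j^t-\eta_j^ty_j^t),\qquad
y_i^{t+1}=\sum_jA_{ij}\big(y_j^t+\nabla f_j(x_j^{t+1})-\nabla f_j(x_j^t)\big).\tag{1}
$$

We allow any stepsize rule of the form

$$
\eta_i^{t+1}=\eta_i^t\,\Phi(\eta_i^tL_i^{t+1}),\qquad L_i^{t+1}=\frac{\|y_i^{t+1}-y_i^t\|}{\|x_i^{t+1}-x_i^t\|},\tag{2}
$$

with $\Phi>0$. The denominator never vanishes in our counterexamples.

**Definition 1.** A *working point* is a number $u_*>0$ with $\Phi(u_*)=1$. It is *damped* if $\Phi$ is $C^1$ near $u_*$ and $\sigma=-u_*\Phi'(u_*)$ lies in $(0,2)$.

The source paper uses

$$
\Phi(s)=\min\Big\{\beta,\ \frac{0.7\sqrt r}{\sqrt{[m's^2-1]_+}}\Big\},\qquad \beta\in(1,1.36),\quad r\in(0,1),\tag{3}
$$

with $m'=m$ in its Algorithm 1 and $m'=1$ in its Algorithm 2. The working point is $u_*=\sqrt{(1+0.49r)/m'}<\sqrt2$. It is not damped, since $\sigma=1+1/(0.49r)$.

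A second example, with $\beta>1$, is

$$
\Phi(s)=\min\{\beta,\ u_*/s\},\tag{4}
$$

which is damped with $\sigma=1$. Near a trajectory with constant stepsizes, the rule of Malitsky & Mishchenko (2020), applied to $L_i^t$, agrees with (4) for $u_*=1/2$. Our counterexamples therefore apply to it as well.

## 5 Convergence results

**Theorem 1.** *Let $m\ge3$, and let $W$ be the star with $W_{1j}=W_{j1}=1/m$ for all $j$ and $W_{jj}=1-1/m$ for $j\ge2$. Suppose that $\Phi$ has a working point $u_*\le\sqrt2$. For every $M\ge1$ there are functions on $\mathbb R^4$ satisfying Assumption 1 with*

$$\kappa\le C(m,u_*)\,\rho^{-2M},$$

*and an initialization, for which (1)–(2) keeps every stepsize constant and every agent at a constant distance at least $1$ from $x^*$.*

Informally, mixing attenuates disagreement twice, once in $x$ and once in $y$, and a curvature of order $\rho^{-2M}$ undoes both attenuations. The leaves can then sustain a disagreement that flips sign at each iteration while slowly turning. They measure a large curvature and take small steps. The flipping cancels in the tracker of the hub, which measures a small curvature and takes large steps. The objective couples the direction of the disagreement to two other coordinates, where it drags the network average around a circle.

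**Theorem 2.** *Let Assumptions 2 and 3 hold, and suppose that $\Phi$ has a working point $u_*<2$. There are $C$ and $M_1$, depending only on $W$ and $\Phi$, such that for every $M\ge M_1$ some problem on $\mathbb R^5$ satisfying Assumption 1 with $\kappa\le C\rho^{-2M}$ has the following properties.*

*(a) Some initialization produces a periodic trajectory with constant stepsizes and $\|x_i^t-x^*\|\ge1$ for all $i,t$.*

*(b) If $u_*$ is damped, then all trajectories from a neighborhood of that initialization $(x_i^0,\eta_i^0)_{i\le m}$ converge to the periodic one.*

The converse applies to any stepsizes that obey a growth bound and a curvature bound, however they are generated.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\beta\ge1$ and $u>0$ satisfy*

$$u(\beta+u)+\tfrac12\beta(\beta-1)<1.\tag{5}$$

*Run (1) with stepsizes in $(0,1/\mu]$. Suppose that for all $i$ and $t\ge1$ we have $\eta_i^t\le\beta\eta_i^{t-1}$ and*

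$$\eta_i^t\|y_i^t-y_i^{t-1}\|\le u\|x_i^t-x_i^{t-1}\|\qquad\text{or}\qquad\eta_i^t\le u/L.\tag{6}$$

*There are $c_1,c_2>0$, depending only on $(m,\beta,u)$, such that $\rho^M\le c_1\kappa^{-1/2}$ implies*

$$\|x_i^t-x^*\|^2\le C_0\exp\Big(-c_2\mu\sum_{s<t}\bar\eta^s\Big),$$

*where $C_0$ does not depend on $t$.*

The *clipped rule* projects (2) onto $[u/L,1/\mu]$, and returns $u/L$ if $x_i^{t+1}=x_i^t$. Let $M^*(\kappa)$ be the least integer such that, for all $M\ge M^*(\kappa)$, the clipped method converges to $x^*$ on every problem satisfying Assumption 1 with $L/\mu=\kappa$, from every initialization with stepsizes in that interval.

**Corollary 1.** *Let Assumptions 2 and 3 hold. Suppose that $\Phi$ has a working point, that $\Phi(s)\le\beta$ and $s\Phi(s)\le u$ for all $s$, and that (5) holds. Then, for fixed $W$ and $\Phi$,*

$$M^*(\kappa)=\frac{\log\kappa}{2\log(1/\rho)}+\mathcal O(1)\qquad(\kappa\to\infty).$$

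Rule (3) satisfies $s\Phi(s)\le\sqrt{(\beta^2+0.49r)/m'}$. With $m'=m$, the corollary therefore covers all admissible $\beta,r$ when $m\ge14$, and all $\beta\le1.05$ when $m\ge5$. It also covers rule (4) with, for example, $\beta=1.2$ and $u_*=1/2$. The leading term is one sixth of what the $\kappa^{-3}$ conditions in Section 2 require.

## 6 Conclusion

Reading curvature from gradient trackers does not remove the need to know the conditioning. That knowledge reappears in the number of consensus rounds, at the logarithmic cost given by Corollary 1.

The results have limits. The counterexamples use different initial points and stepsizes at different agents. Attraction is proved only for damped rules, which excludes (3). The matching upper bound needs clipping and condition (5), so it does not cover (3) with $m'=1$. The threshold remains open for networks outside Assumption 3, including those with two agents.

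## References

Anonymous. Eliminating steady-state oscillations in distributed optimization and learning via adaptive stepsize. Manuscript under double-blind review.

X. Chen, I. Kuruzov, and G. Scutari. A line-search-free method for adaptive decentralized optimization. arXiv:2605.00711, 2026.

O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146, 2014.

J. Gao, X. Liu, Y.-H. Dai, Y. Huang, and P. Yang. Geometric convergence for distributed optimization with Barzilai-Borwein step sizes. arXiv:1907.07852, 2019.

D. Ghaderyan and S. Werner. AdGT: Decentralized gradient tracking with adaptive per-agent stepsizes. arXiv:2504.15196, 2025.

B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

J. Hu, X. Chen, L. Zheng, L. Zhang, and H. Li. The Barzilai-Borwein method for distributed optimization over unbalanced directed networks. *Engineering Applications of Artificial Intelligence*, 2021.

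I. Kuruzov, G. Scutari, and A. Gasnikov. Achieving linear convergence with parameter-free algorithms in decentralized optimization. *NeurIPS*, 2024.

Y. Malitsky and K. Mishchenko. Adaptive gradient descent without descent. *ICML*, 2020.

A. Nedić, A. Olshevsky, W. Shi, and C. A. Uribe. Geometrically convergent distributed optimization with uncoordinated step-sizes. *American Control Conference*, 2017.

A. I. Rikos, N. Bastianello, T. Charalambous, and K. H. Johansson. Distributed optimization and learning for automated stepsize selection with finite time coordination. arXiv:2508.05887, 2025.

A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 2017.

Y. Wang, L. Ballotta, R. Carli, A. Iannelli, X. Cao, and L. Schenato. Adaptive stepsizes with certified convergence in distributed gradient tracking with quadratic costs. arXiv:2608.03548, 2026.

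J. Xu, S. Zhu, Y. C. Soh, and L. Xie. Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes. *IEEE Conference on Decision and Control*, 2015.

# Appendix

## A Notations

We write $\epsilon=\rho^M$, $D=\operatorname{diag}(\eta_1,\dots,\eta_m)$ and $\iota=\sqrt{-1}$. A dagger denotes the conjugate transpose. Positive constants $c,C$ may change between occurrences and never depend on $M$. Other symbols introduced in a proof are local to it.

For a small angle $\omega>0$, put

$$z=-e^{\iota\omega},\qquad\chi=|z-1|=2\cos\tfrac\omega2,\qquad X^\circ=\frac1{1-z^2}=\frac{1+\iota\cot\omega}2.$$

We identify $\mathbb R^4$ with $\mathbb C^2$ and $\mathbb R^5$ with $\mathbb C^2\times\mathbb R$. Superscripts $(1),(2),(3)$ denote the blocks.

## B Proofs

### B.1 Technical lemmas

**Lemma 1.** *Let $U$ be orthogonal with $U-I$ invertible, let $H\succ0$ commute with $U$, and let $\Lambda>0$. Suppose that vectors $X_i\ne0$, $Y_i$, $G_i$ and numbers $\eta_i>0$ satisfy*

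$$UX_i=\sum_jA_{ij}(X_j-\eta_jY_j),\qquad UY_i=\sum_jA_{ij}\big(Y_j+(U-I)G_j\big),\tag{7}$$

$$\eta_i\|(U-I)Y_i\|=u_*\|(U-I)X_i\|,\tag{8}$$

*and, with $K_i=G_i-HX_i$,*

$$\langle K_i-U^kK_i,X_i\rangle\ge\frac1{2\Lambda}\|K_i-U^kK_i\|^2\qquad(k\in\mathbb Z).\tag{9}$$

*Then there are $\lambda_{\min}(H)$-strongly convex, $(\|H\|+\Lambda)$-smooth functions $f_i$ with $x^*=0$ for which (1)–(2), started at $(X_i,\eta_i)$, gives $x_i^t=U^tX_i$, $y_i^t=U^tY_i$ and $\eta_i^t=\eta_i$. If $U$ has finite order and (9) is strict whenever $U^k\ne I$, then $\nabla^2f_i=H$ near every $U^tX_i$.*

*Proof.* Let $\mathcal C_i$ be the closed convex hull of $\{U^kK_i:k\in\mathbb Z\}$, and define

$$f_i(x)=\tfrac12\langle x,Hx\rangle+\max_{p\in\mathcal C_i}\Big\{\langle p,x\rangle-\frac{\|p\|^2}{2\Lambda}\Big\}+\langle Y_i-G_i,x\rangle.$$

The middle term is convex, with gradient $\operatorname{Proj}_{\mathcal C_i}(\Lambda x)$. This gives the stated constants.

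Since $\langle K_i,K_i-U^kK_i\rangle=\frac12\|K_i-U^kK_i\|^2$, inequality (9) says that $\langle\Lambda X_i-K_i,U^kK_i-K_i\rangle\le0$. Hence $\Lambda X_i$ projects to $K_i$. In the finite, strict case, so do all nearby points. The set $\mathcal C_i$ is invariant under $U$, so

$$\nabla f_i(U^tX_i)=U^tG_i+Y_i-G_i.$$

In particular $y_i^0=Y_i$, and the trajectory follows from (7) and (8) by induction.

Averaging (7) gives $\bar Y=\bar G$. The Cesàro means of $U^kK_i$ tend to zero, so $0\in\mathcal C_i$. Therefore $\nabla f(0)=0$. ∎

To verify (9), we use the identity

$$\langle K_i-U^kK_i,X_i\rangle=\langle G_i-U^kG_i,X_i\rangle-\tfrac12\|H^{1/2}(X_i-U^kX_i)\|^2\tag{10}$$

and the next lemma.

**Lemma 2.** *Let $U=\operatorname{diag}(z^2,z)$ on $\mathbb C^2$. Put $P=G^{(1)\dagger}X^{(1)}$, $Q=G^{(2)\dagger}X^{(2)}$ and $z^{-k}=e^{\iota\varphi}$. Then*

$$
\begin{aligned}
\langle G-U^kG,X\rangle={}&(1-\cos2\varphi)\operatorname{Re}P+(1-\cos\varphi)(\operatorname{Re}Q-2\sin\varphi\operatorname{Im}P)\\
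&+\sin\varphi\,\operatorname{Im}(2P+Q).
\end{aligned}\tag{11}
$$

*Proof.* The left side equals $\operatorname{Re}[P(1-e^{2\iota\varphi})+Q(1-e^{\iota\varphi})]$. Expand it using $\sin2\varphi=2\sin\varphi-2\sin\varphi(1-\cos\varphi)$. ∎

### B.2 Proof of Theorem 1

The matrix $A$ acts as $J$ on vectors that are constant on the leaves. It multiplies by $\epsilon=(1-1/m)^M$ every zero-sum vector that vanishes at the hub. One such vector is given by $\phi_1=0$ and $\phi_j=e^{2\pi\iota j/(m-1)}$ for $j\ge2$. Take $U=\operatorname{diag}(z^2,z)$.

**Step 1: the trajectory.** Let $\omega_0=\arcsin(u_*/2m)<1/3$. For $\omega\in(\omega_0,1/3]$, give the hub and the leaves the stepsizes

$$\eta_1=\frac{u_*}{2\sin\omega},\qquad\eta_j=\eta:=\frac{m-\eta_1}{m-1}>0\quad(j\ge2).$$

Then $\bar\eta=1$. In the first block, set $X_i^{(1)}=X^\circ$ and $Y_i^{(1)}=1$. Define $G_i^{(1)}$ through $G_i^{(1)\dagger}X^\circ=P_i$, where

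$$P_1=\frac12,\qquad P_j=\frac12+\frac{\iota\,m\cot\omega}{2(m-1)}\quad(j\ge2).$$

The $P_i$ average to $X^\circ$, so $\bar G^{(1)}=1$. In the second block, for $b>0$, set

$$Y^{(2)}=b\phi,\qquad X^{(2)}=-\frac{\epsilon\eta b}{z-\epsilon}\phi,\qquad G^{(2)}=\frac{(z-\epsilon)b}{\epsilon(z-1)}\phi.$$

Substitution verifies (7) for all agents and (8) for the hub. At each leaf,

$$Q=\frac{\eta b^2}{\chi}e^{-\iota\vartheta},\qquad\vartheta=2\arg(e^{\iota\omega}+\epsilon)-\frac\omega2\in\Big[\frac\omega2,\frac{3\omega}2\Big].$$

Choose $b$ so that $\operatorname{Im}(2P_j+Q)=0$, that is,

$$\eta b^2=\Theta:=\frac{m\chi\cot\omega}{(m-1)\sin\vartheta}.$$

**Step 2: the angle.** At the leaves, (8) becomes

$$4\eta^2\sin^2\omega+\chi^2\eta\,\Theta\Big(1-\frac{u_*^2\epsilon^2}{|z-\epsilon|^2}\Big)=u_*^2.\tag{12}$$

The left side tends to $0$ as $\omega\downarrow\omega_0$. At $\omega=1/3$ we have $\chi^2>3.8$, $\eta>0.4$ and $\Theta>11$. Also $|z-\epsilon|\ge\cos\omega+\epsilon\ge1.94\epsilon$, so the last factor exceeds $0.4$. The left side then exceeds $6>u_*^2$. Fix a solution $\omega$ of (12) by continuity.

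On $[\omega_0,1/3]$ we have $c\le\Theta\le C$ uniformly in $\epsilon$. Equation (12) then gives $\eta\ge c$. Hence $b\le C$, $\|X_i\|\le C$ and $\|G_i\|\le C/\epsilon$.

**Step 3: convexity.** Since $\vartheta\le1/2$, Lemma 2 gives at each leaf

$$\langle G_j-U^kG_j,X_j\rangle\ge\frac\Theta\chi(\cos\vartheta-\sin\vartheta)(1-\cos\varphi)\ge c(1-\cos\varphi).$$

Every vector $v$ satisfies $\|v-U^kv\|^2\le8(1-\cos\varphi)\|v\|^2$. By (10), condition (9) therefore holds at the leaves with $H=\mu I$, a small constant $\mu$, and $\Lambda=C\epsilon^{-2}$.

At the hub, $K_1=(2\sin^2\omega-\mu)X_1$. Thus (9) holds there when $\mu\le2\sin^2\omega_0$ and $\Lambda\ge2$. Lemma 1 now applies, and $\|X_i\|\ge|X^\circ|=1/(2\sin\omega)>1$. ∎

### B.3 Proof of Theorem 2

We solve a limiting problem at $A=J$ and then perturb it. Treat the two parities of $M$ separately, and let $\Pi$ be the orthogonal projection onto $\mathcal E$. For a fixed parity, $B=\epsilon^{-1}A\Pi$ does not depend on $M$. Moreover, $B^2=\Pi$ and $(A-J)/\epsilon\to B$.

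**Step 1: a disagreement profile.** Let $R$ be large. If $m$ is odd, minimize $\sum_i\sqrt{1+(\phi_i+\alpha)^2}$ over $\alpha\in\mathbb R$ and $\phi\in\mathcal E$ with $\|\phi\|=R$. Otherwise, minimize under the extra constraints $\alpha=0$ and $T\phi=-\phi$. At a minimizer put

$$p_i=\phi_i+\alpha,\qquad n_i=\sqrt{1+p_i^2},\qquad V_i=\frac{p_i}{n_i},\qquad a=\frac1m\sum_i\frac1{n_i}.$$

The Lagrange conditions give

$$\sum_iV_i=0,\qquad\Pi V=\tau\phi\tag{13}$$

for some $\tau$. In the symmetric case this uses $TV=-V$ and $T\Pi=\Pi T$. Since $\phi\perp\mathbf 1$, we have $\sum_in_i\ge\|p\|\ge R$. Hence

$$\tau R^2=\sum_ip_i^2/n_i\ge\sum_i(n_i-1)\ge R-m.$$

We also have $1/m\le a\le1$. In the symmetric case, the fixed agent has $n_i=1$. For odd $m$, choose signs $s_i=\pm1$ with $s_iV_i=|V_i|$. Their sum is odd, so

$$1\le\Big|\sum_i(s_i-V_i)\Big|\le\sum_i(1-|V_i|)\le\sum_in_i^{-2}\le ma.$$

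**Step 2: the limiting data.** For $2\sin\omega<u_*/m$, define $\gamma,b>0$ by

$$4\sin^2\omega+4\gamma^2=u_*^2a^2(1+\gamma^2)=\chi^2b^2.\tag{14}$$

This is possible because $u_*a<2$. Put $\psi=B\phi$ and

$$\eta_i=\frac1{an_i},\qquad q_i=\frac{b^2\tau\psi_i^2}{a\chi},\qquad\varrho=\frac{\cot\omega}{\bar q}.$$

Then $\bar\eta=1$ and $\bar q=b^2\tau R^2/(ma\chi)$. Let $\bar q_0$ be the value of this expression at $\omega=0$. By Step 1, $\bar q_0\to\infty$ as $R\to\infty$.

Let $N$ be an odd integer nearest to $\pi\sqrt{3\bar q_0/2}$, and set $\omega=\pi/N$. As $R\to\infty$, we have $\omega\to0$, and $\bar q/\bar q_0\to1$ because $a$ stays in $[1/m,1]$. Hence $\varrho/\omega\to3/2$. Fix $R$ so large that $N\ge7$, $2\sin\omega<u_*/m$, and

$$\cos\tfrac{3\omega}2-\varrho-\big|\varrho-\sin\tfrac{3\omega}2\big|\cot\omega\ge0.\tag{15}$$

Now $z$ is a primitive $N$th root of unity, and $U=\operatorname{diag}(z^2,z,-1)$ has order $2N$. Define $G_i^{(1)}$ by

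$$G_i^{(1)\dagger}X^\circ=P_i:=\tfrac12(1+\iota\varrho q_i).$$

The $P_i$ average to $X^\circ$, so $\bar G^{(1)}=1$.

**Step 3: an exact trajectory.** Keep $\omega,\phi,b,G^{(1)}$ fixed, and regard $(\eta_1,\dots,\eta_m,\alpha,\gamma)$ as unknowns near the values above. Set

$$Y^{(1)}=(z^2-1)(z^2I-A)^{-1}AG^{(1)},\qquad Y^{(2)}=b(\phi+\alpha\mathbf 1),\qquad Y^{(3)}=G^{(3)}=\gamma\mathbf 1,$$

$$G^{(2)}=b\alpha\mathbf 1+\frac b{z-1}\Big(\frac z\epsilon\psi-\phi\Big),\qquad X^{(j)}=-(\zeta_jI-A)^{-1}ADY^{(j)},$$

where $(\zeta_1,\zeta_2,\zeta_3)=(z^2,z,-1)$. These vectors satisfy (7), because $A\phi=\epsilon\psi$ and $A\psi=\epsilon\phi$. We impose the $m$ equations (8) together with

$$\bar\eta=1,\qquad\sum_i\eta_i(\phi_i+\alpha)=0.\tag{16}$$

The equations do not involve $G^{(2)}$. They are smooth in the unknowns and in $A$ near $J$. At $A=J$, under (16),

$$Y_i=(1,\ b(\phi_i+\alpha),\ \gamma),\qquad(U-I)X_i=-(1,0,\gamma).$$

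So the data of Step 2 solve the equations at $A=J$, by (13) and (14).

We check that the Jacobian there is invertible. Let $(\dot\eta,\dot\alpha,\dot\gamma)$ lie in its kernel. Put

$$e=\frac{\gamma\dot\gamma}{1+\gamma^2},\qquad\nu=\frac4{u_*^2a^2},\qquad S_0=\sum_in_i^{-3},\qquad S_1=\sum_ip_in_i^{-3}.$$

Logarithmic differentiation of (8) gives $\dot\eta_i/\eta_i=e(1-\nu n_i^{-2})-\dot\alpha p_in_i^{-2}$. Substituting this into the derivatives of (16) yields

$$(ma-\nu S_0)e-S_1\dot\alpha=0,\qquad-\nu S_1e+S_0\dot\alpha=0.$$

Jensen's inequality gives $S_0\ge ma^3$, so $\nu S_0\ge4ma/u_*^2>ma$. The determinant $(ma-\nu S_0)S_0-\nu S_1^2$ is therefore negative, and the kernel is trivial. The implicit function theorem gives a solution for all large $M$, converging to the data of Step 2.

**Step 4: convexity.** Along these solutions, $X_i\to(X^\circ,0,\gamma/2)$ and $\|G_i\|\le C/\epsilon$. By (16), $DY^{(2)}$ has mean exactly zero, and it converges to $bV/a$. Hence (13) gives

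$$\frac{X^{(2)}}\epsilon\to-\frac{b\tau}{az}\psi,\qquad\epsilon G^{(2)}\to\frac{bz}{z-1}\psi,\qquad G_i^{(2)\dagger}X_i^{(2)}\to q_ie^{-3\iota\omega/2}.$$

In Lemma 2, $\varphi$ is a multiple of $2\omega$, so $|\sin\varphi|\le(1-\cos\varphi)\cot\omega$. By (15), the last two terms of (11) have a nonnegative sum in the limit. Adding the third block,

$$\lim_{M\to\infty}\langle G_i-U^kG_i,X_i\rangle\ge\frac{1-\cos2\varphi}2+\frac{(1-(-1)^k)\gamma^2}2.$$

Since $N$ is odd, the first term is positive unless $N$ divides $k$, and the second is positive at $k=N$. Thus $\langle G_i-U^kG_i,X_i\rangle\ge c$ for $0<k<2N$ and all large $M$.

By (10), condition (9) holds strictly for these $k$, with $\Lambda=C\epsilon^{-2}$ and any sufficiently small fixed $H=\operatorname{diag}(h_1,h_2,h_3)\succ0$. Since $|X^\circ|>1$, Lemma 1 proves (a).

**Step 5: attraction.** Assume that $u_*$ is damped. The identity $\bar y^t=\frac1m\sum_i\nabla f_i(x_i^t)$ lets us take $(x,\hat y,\log\eta)$ as the state. Near the trajectory all Hessians equal $H$, which commutes with $U$. In the frame rotating with $U^t$, deviations from the trajectory therefore obey an autonomous $C^1$ map fixing zero.

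The Jacobian of this map depends continuously on $(A,X,Y,\eta)$ and does not involve $G$. It suffices to choose $H$ so that its limit as $M\to\infty$ has spectral radius below one.

The limiting Jacobian maps into the subspace where all agents have the same position deviation $\xi$ and tracker deviation $H\xi$. Its nonzero eigenvalues are those of its restriction to this subspace. Write $\lambda_i$ for the deviation of $\log\eta_i$. Using the limiting data, put

$$\ell=\frac1m\sum_i\eta_i\lambda_i,\quad v^t=U^t(1,0,\gamma),\quad\bar x^t=U^t(X^\circ,0,\tfrac\gamma2),\quad y_i^t=U^tY_i,\quad\Delta_i^t=y_i^{t+1}-y_i^t.$$

We have $\bar x^{t+1}=\bar x^t-v^t$ and $\langle v^t,y_i^t\rangle=1+\gamma^2$ for every $i$. In the fixed frame, the restricted linearization is

$$
\begin{aligned}
\xi^{t+1}&=\xi^t-H\xi^t-\frac1m\sum_i\eta_i\lambda_i^ty_i^t,\\
\lambda_i^{t+1}&=\lambda_i^t-\sigma\Big(\lambda_i^t-\ell^t-\frac{\langle v^t,H\xi^t\rangle}{1+\gamma^2}+\frac{\langle\Delta_i^t,H(\xi^{t+1}-\xi^t)\rangle}{\|\Delta_i^t\|^2}\Big).
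\end{aligned}\tag{17}
$$

At $H=0$, the rotating-frame matrix has the eigenvalue $1-\sigma\in(-1,1)$ with multiplicity $m-1$. Its other eigenvalues are $z^{\pm2},z^{\pm1},-1,1$, and they are simple. The first five correspond to translations, with $\xi$ constant and $\lambda=0$. The last corresponds to the dilation $\xi^t=\bar x^t$, $\lambda=\mathbf 1$. We compute their first-order changes in $H$.

*Translations.* Let $\xi$ be a unit eigenvector of the complexification of $U$ in block $j$. To first order, one step of (17) sends $(\xi,0)$ to

$$\big((1-h_j)\xi,\ \ell'\mathbf 1\big),\qquad\ell'=\frac{\sigma h_j\,(v^0)^\top\xi}{1+\gamma^2}.$$

Subtract the dilation component $\ell'(\bar x^1,\mathbf 1)$ and take the coefficient of $\xi$. The eigenvalue is multiplied by

$$1-h_j\Big(1+\frac{\sigma\,(\xi^\dagger\bar x^1)\,((v^0)^\top\xi)}{1+\gamma^2}\Big)+\mathcal O(\|H\|^2).$$

The real part of $(\xi^\dagger\bar x^1)((v^0)^\top\xi)$ equals $-1/4$, $0$ and $-\gamma^2/2$ for $j=1,2,3$, respectively. Since $\sigma<2$, the large parenthesis has positive real part.

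*Dilation.* At $H=0$, the functional $\ell$ is the left eigenvector for the eigenvalue $1$. By (8), $\|\Delta_i^t\|^2=u_*^2(1+\gamma^2)/\eta_i^2$. Applying $\ell$ to one step of (17) shows that this eigenvalue becomes

$$1-\frac{\sigma h_3\gamma^2}{2(1+\gamma^2)}\Big(\frac4{u_*^2m}\sum_i\eta_i^3-1\Big)+\mathcal O(h_1+h_2+\|H\|^2).$$

The large parenthesis is positive, because $\frac1m\sum_i\eta_i^3\ge\bar\eta^3=1$ and $u_*<2$.

Take $h_1=h_2$ to be a small fixed multiple of $h_3$, and then take $h_3$ small. All eigenvalues now lie strictly inside the unit circle, and this persists for large $M$. The initial state depends continuously on $(x^0,\eta^0)$, which proves (b). ∎

### B.4 Proof of Theorem 3

Rescale and translate so that $\mu=1$, $L=\kappa$ and $x^*=0$. In this proof, constants depend only on $(m,\beta,u)$. Put $\delta=\epsilon\sqrt\kappa\le1$ and

$$h_t=\bar\eta^t,\quad d^t=\bar x^t-\bar x^{t+1},\quad F_t=f(\bar x^t)-f(0),\quad a_t=\sqrt\kappa\,\|\hat x^t\|,\quad b_t=\|\hat y^t\|.$$

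Define the progress and disagreement terms

$$\Delta_t=\|d^t\|^2+h_tF_t,\qquad E_t=a_t^2+h_tb_t^2.$$

We will use $h_t\le1$, $h_t\le\beta h_{t-1}$, $\eta_i^t\le mh_t$ and $\|\bar x^t\|^2\le2F_t$. Since $d^t=\frac1m\sum_i\eta_i^ty_i^t$, we also have

$$\|d^t-h_t\bar y^t\|\le h_tb_t.\tag{18}$$

**Step 1: disagreement.** By (18), $\sum_i\eta_i^t\|y_i^t\|\le m(\|d^t\|+2h_tb_t)$. The first recursion in (1) therefore gives

$$a_t\le\epsilon a_{t-1}+m\delta\big(\|d^{t-1}\|+2h_{t-1}b_{t-1}\big).$$

Smoothness and convexity give $\sum_i\|\nabla f_i(\bar x^t)-\nabla f_i(0)\|^2\le2m\kappa F_t$. The stacked vector $(\nabla f_i(x_i^t)-\nabla f_i(0))_i$ thus has norm at most $\sqrt\kappa\,(a_t+\sqrt{2mF_t})$. The second recursion in (1) gives

$$b_t\le\epsilon b_{t-1}+\delta\big(a_t+a_{t-1}+\sqrt{2mF_t}+\sqrt{2mF_{t-1}}\big).$$

Square both bounds, multiply the second by $h_t$, and use the first to eliminate $a_t$ from the right side. This yields

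$$E_t\le C\delta^2(E_{t-1}+\Delta_{t-1}+\Delta_t).\tag{19}$$

Below, $R_t$ denotes any quantity bounded above by

$$C\sqrt{(E_t+E_{t-1})(\Delta_t+\Delta_{t-1})}+C(E_t+E_{t-1}).$$

**Step 2: convexity.** Recall that $\bar y^t=\frac1m\sum_i\nabla f_i(x_i^t)$. Convexity and smoothness of each $f_i$ at $x_i^t$ give, for every $p$,

$$f(p)\ge f(\bar x^t)+\langle\bar y^t,p-\bar x^t\rangle-a_t^2.$$

Apply this with $p=0$ and with $p=\bar x^{t-1}$. Using (18) and $h_tb_t\|\bar x^t\|\le\sqrt{2E_t\Delta_t}$, we obtain

$$\|\bar x^{t+1}\|^2\le\|\bar x^t\|^2-2h_tF_t+\|d^t\|^2+R_t,\tag{20}$$

$$\langle d^t,d^{t-1}\rangle\le h_t(F_{t-1}-F_t)+R_t.\tag{21}$$

**Step 3: the curvature bound.** We have $\|x_i^t-x_i^{t-1}\|\le\|d^{t-1}\|+a_t+a_{t-1}$ and

$$\|y_i^t-y_i^{t-1}\|\le\kappa\big(\|d^{t-1}\|+a_t+a_{t-1}\big)+b_t+b_{t-1}.$$

Either alternative in (6) therefore implies

$$\eta_i^t\|y_i^t-y_i^{t-1}\|\le u\|d^{t-1}\|+C\sqrt{E_t+E_{t-1}}.$$

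With $\theta_t=h_t/h_{t-1}\in(0,\beta]$,

$$d^t-\theta_td^{t-1}=\frac1m\sum_i\eta_i^t(y_i^t-y_i^{t-1})+\frac1m\sum_i\eta_i^t\hat y_i^{t-1}+\theta_t(h_{t-1}\bar y^{t-1}-d^{t-1}).$$

The last two terms each have norm at most $\beta\sqrt{E_{t-1}}$. Since $|\theta_t-\beta/2|\le\beta/2$,

$$\big\|d^t-\tfrac\beta2d^{t-1}\big\|\le\big(\tfrac\beta2+u\big)\|d^{t-1}\|+C\sqrt{E_t+E_{t-1}}.$$

Square this inequality and apply (21). With $q=u(\beta+u)$, the result is

$$\|d^t\|^2\le q\|d^{t-1}\|^2+\beta h_t(F_{t-1}-F_t)+R_t.\tag{22}$$

**Step 4: a Lyapunov function.** By (5), there is $\zeta>1$ with $\beta(\beta-1)/2<1/\zeta<1-q$. Then

$$c_0=\min\{\zeta-1-\zeta q,\ 2+\zeta\beta-\zeta\beta^2\}>0.$$

Define $\Psi_t=\|\bar x^{t+1}\|^2+(\zeta-1)\|d^t\|^2+(2+\zeta\beta)h_tF_t$. Add $\zeta$ times (22) to (20), use $h_t\le\beta h_{t-1}$, and bound $R_t$ by Young's inequality. For some $C_1>0$,

$$\Psi_t\le\Psi_{t-1}-c_0\Delta_{t-1}+\tfrac{c_0}4(\Delta_t+\Delta_{t-1})+C_1(E_t+E_{t-1}).$$

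If $\delta$ is below a small constant $c_1$, then (19) gives

$$3C_1E_t\le\tfrac{c_0}{12}(\Delta_t+\Delta_{t-1})+\tfrac{C_1}2E_{t-1}.$$

Hence $\mathcal V_t=\Psi_t-\frac{c_0}3\Delta_t+2C_1E_t$ satisfies

$$\mathcal V_t\le\mathcal V_{t-1}-\tfrac{c_0}3\Delta_{t-1}-\tfrac{C_1}2E_{t-1}.$$

Because $c_0\le\min\{\zeta-1,2\}$, the quantity $\mathcal V_t$ is comparable to $\|\bar x^{t+1}\|^2+\Delta_t+E_t$. Moreover,

$$h_t\|\bar x^{t+1}\|^2\le2h_t\|\bar x^t\|^2+2\|d^t\|^2\le4\Delta_t.$$

It follows that $\mathcal V_t\le(1-c_2h_{t-1})\mathcal V_{t-1}$. Finally, $\|x_i^t\|^2\le3(\|\bar x^{t+1}\|^2+\|d^t\|^2+a_t^2)\le C\mathcal V_t$. ∎

### B.5 Proof of Corollary 1

A working point forces $\beta\ge1$ and $u_*\le u$, and (5) gives $u<1$. The clipped stepsizes satisfy the hypotheses of Theorem 3, and $\bar\eta^t\ge u/L$. So $\rho^M\le c_1\kappa^{-1/2}$ implies $\|x_i^t-x^*\|^2\le C_0e^{-c_2ut/\kappa}$. This proves the upper bound on $M^*(\kappa)$.

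In the instances of Theorem 2, the stepsizes lie in $[c,m]$, and the functions are $c$-strongly convex and $C\rho^{-2M}$-smooth. Take $\mu=\min\{c,1/(2m)\}$ and $L=\kappa\mu$. For a large constant $C'$, the inequality $\kappa\ge C'\rho^{-2M}$ ensures that Assumption 1 holds and that clipping is inactive on the periodic trajectory.

For large $\kappa$, the clipped method therefore fails at

$$M=\Big\lfloor\frac{\log(\kappa/C')}{2\log(1/\rho)}\Big\rfloor.$$

This proves the lower bound. ∎
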